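# An interior point continuous trajectory for linear programming within a factor O(√n) of the shortest path from every interior point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liao proved that a certain combination of the affine scaling and centering directions leads from any interior feasible point of a linear program to an optimal solution, provided that the optimal set is nonempty and bounded. We give a new centering coefficient for which the length of the trajectory is also controlled. For a program with $n$ variables and a nonconstant objective, the trajectory from any interior point reaches every lower objective value attained in the interior. Its length up to that value, in the barrier metric, is at most $90\sqrt n$ times that of a shortest curve. The order $\sqrt n$ is optimal in the worst case among all curves that combine the two directions, and the Sun–Liao trajectory can lose an exponential factor. If an optimal solution exists, both trajectories converge to a relative interior point of the optimal face, bounded or not. The length bound extends to every self-concordant barrier and gives an iteration bound for a short-step method.

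*2020 Mathematics Subject Classification.* Primary: 90C05; Secondary: 90C51.

*Key words and phrases.* Linear programming, continuous trajectory, affine scaling, centering, Riemannian length.

## 1. Introduction

We study the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. Let $X=\mathrm{diag}(x)$, let $\mathbf 1$ be the vector of ones, and let $P_{AX}$ be the orthogonal projector onto the null space of $AX$. Sun and Liao [18] considered the ordinary differential equation (ODE)

$$\dot x=-XP_{AX}(Xc-\mu\mathbf 1),\qquad x(0)=x_0, \tag{2}$$

with the centering coefficient

$$\mu=\frac{\|XP_{AX}Xc\|\,\max(0,-\mathbf 1^TP_{AX}Xc)}{|\mathbf 1^TP_{AX}Xc|\,\|XP_{AX}\mathbf 1\|+2}. \tag{3}$$

Their main theorem says that $x(t)$ converges to an optimal solution from every interior feasible $x_0$, if the objective is nonconstant and the optimal set is nonempty and bounded.

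Convergence does not tell us how costly a trajectory is to follow. A rate in $t$ does not either, since time can be rescaled. The relevant measure is the length $\int\|X^{-1}\dot x\|\,dt$, which counts the short interior point steps needed along the curve. The earlier work closest to this question is of three kinds.

a) *Trajectories from arbitrary interior points.* Limits of affine scaling trajectories were studied by Adler and Monteiro [1] and by Qian and Liao [16], and those of potential reduction trajectories by Monteiro [12]. Megiddo and Shub [11] showed that an affine scaling trajectory can pass near exponentially many vertices.

b) *Polynomial methods with centering.* Barnes, Chopra and Jensen [5] made affine scaling polynomial by adding centering steps. Two-phase barrier methods [13, 17] first travel to the analytic center, even if the target is close to $x_0$. Karmarkar's projective transformation [10] makes a given point central, but it uses a target value of the objective.

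c) *Comparison with shortest curves.* Nesterov and Todd [15] proved that the primal-dual central path is nearly geodesic. For a bounded set with a $\nu$-self-concordant barrier, Nesterov and Nemirovski [14] proved that the primal central path loses a factor $O(\nu^{1/4})$, apart from logarithmic terms. That path starts at the analytic center.

We obtain a comparison of type c) from every interior point, by changing only the scalar $\mu$ in (2). Our choice is

$$\mu=\frac{\|P_{AX}Xc\|}{2\sqrt n}\max\Big(0,\,1-\frac{2}{\theta\,m(x)}\Big),\qquad \dot\theta=-\mu\theta,\quad\theta(0)=1, \tag{4}$$

where $m(x)=\frac1n\sum_i x_i/x_{0,i}$.

Let $z$ be any interior feasible point with $c^Tz<c^Tx_0$. Let $d$ be its Riemannian distance from $x_0$, and put $\rho=\max(0,\ln m(z))$, so that $\rho\le d$. Theorem 3.5 shows that the trajectory, which does not depend on $z$, reaches the value $c^Tz$ within length

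$$63\sqrt{d\,(\sqrt n\,d+n\rho)}\ \le\ 90\sqrt n\,d .$$

No boundedness assumption or condition number is involved.

Most classical primal search directions combine the affine scaling and centering directions [6]. Theorem 4.2 shows that our bound has the best possible order among all curves of this kind. More precisely, let $n\ge1296$ and $\lambda\in[n^{-1/2},1]$. On targets with $\rho\le\lambda d$, the best ratio of length to $d$ that such curves can guarantee lies between $\sqrt{\lambda n}/30$ and $90\sqrt{\lambda n}$. For the coefficient (3), the ratio can be exponential in $n$ (Theorem 4.4).

We also strengthen the convergence theorem itself. For both (3) and (4), the existence of an optimal solution suffices, and we identify the limit and the exact asymptotic gap (Theorem 3.7).

Section 2 collects facts about the barrier metric. Section 3 derives the trajectory and proves the length and convergence results. Section 4 contains the worst-case examples, and Section 5 concludes.

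## 2. Preliminaries and definitions

The upper bounds need no polyhedral structure, so we use a general barrier. Let $\Omega$ be a nonempty open convex subset of an affine space with direction space $E$. Let $F$ be a $\nu$-self-concordant barrier on $\Omega$, where $\nu\ge1$, with gradient $g$ and positive definite Hessian $H$. Gradients and $c$ are regarded as linear functionals on $E$. We write

$$f(x)=c^Tx,\qquad \|h\|_x=\langle H(x)h,h\rangle^{1/2},\qquad \|p\|_x^*=\langle p,H(x)^{-1}p\rangle^{1/2}.$$

By definition, $\|g(x)\|_x^*\le\sqrt\nu$, and $F$ tends to infinity at the boundary. We put $a^+=\max(a,0)$ and $\ln^+a=(\ln a)^+$.

**Proposition 1** ([13, Chapter 4]). *Let $x\in\Omega$.*

*(a) $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.*

*(b) If $\delta=\|y-x\|_x<1$, then $y\in\Omega$ and $(1-\delta)^2H(x)\preceq H(y)\preceq(1-\delta)^{-2}H(x)$.*

*(c) The function $e^{-F/\nu}$ is concave.*

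*(d) Let $\phi-F$ be affine and $\delta=\|\nabla\phi(x)\|_x^*<1$. Then $\phi$ has a minimizer $\bar x$, and $\|\bar x-x\|_x\le\delta/(1-\delta)$. The Newton iterate $\tilde x=x-H(x)^{-1}\nabla\phi(x)$ satisfies $\|\nabla\phi(\tilde x)\|_{\tilde x}^*\le\delta^2/(1-\delta)^2$.*

Define

$$M(x,y)=1+\langle g(x),x-y\rangle/\nu .$$

The tangent inequality for the concave function in (c) gives

$$M(x,y)>0,\qquad F(x)-F(y)\le\nu\ln M(x,y)\qquad(x,y\in\Omega). \tag{5}$$

For problem (1) we always take $\Omega=\{x:Ax=b,\ x>0\}$, $F=-\sum_i\ln x_i$ and $\nu=n$. Then

$$H(x)^{-1}=XP_{AX}X,\qquad \|c\|_x^*=\|P_{AX}Xc\|,\qquad M(x,y)=\frac1n\sum_i\frac{y_i}{x_i}.$$

### 2.1. The barrier metric

The *length* of a curve is $\int\|\dot x\|_x\,dt$. The distance $d(x,y)$ is the infimum of the lengths of curves in $\Omega$ from $x$ to $y$. The following estimates are of a standard kind; compare [14, 15].

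**Lemma 2.1.** *For $x,y\in\Omega$ and $d=d(x,y)$,*

$$|F(y)-F(x)|\le\sqrt\nu\,d,\quad \|y-x\|_y\le e^d-1,\quad \|c\|_y^*\ge e^{-d}\|c\|_x^*,\quad M(x,y)\le e^d.$$

*If $\|y-x\|_x<1$, then $d\le-\ln(1-\|y-x\|_x)$. Every metric ball lies in a compact subset of $\Omega$.*

**Proof:** Let $y(s)$ be a unit-speed curve starting at $x$. Along it, $|F'|\le\sqrt\nu$ and $-2H\preceq H'\preceq2H$. Hence

$$(\|y-x\|_y)'\le1+\|y-x\|_y,\qquad |(\ln\|c\|_y^*)'|\le1.$$

By Proposition 1(b), the affine function $M(x,\cdot)$ is positive on the open unit ball of $\|\cdot\|_y$ about $y$. Its gradient therefore has dual norm at most $M(x,y)$, and $|(\ln M(x,y))'|\le1$. Integration gives the four inequalities.

The upper bound on $d$ follows by integrating Proposition 1(b) along the segment. On a ball about $x$, both $\|y-x\|_x$ and $F(y)$ are bounded, which proves the last assertion. □

**Lemma 2.2.** *For problem (1), let $x,y\in\Omega$ and $\delta_i=|\ln(y_i/x_i)|$. If $\delta_i\le D$ for all $i$ in an index set $J$, then*

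$$\|\delta\|\le d(x,y)\le2\sqrt{|J|}\,D+\sum_{i\notin J}\delta_i .$$

**Proof:** Length is Euclidean length in the coordinates $\ln x_i$, which gives the lower bound.

On the segment from $x$ to $y$, the logarithmic derivative of coordinate $i$ is $\psi(t,y_i/x_i)$, where $\psi(t,a)=(a-1)/(1+t(a-1))$. The function $\psi$ increases with $a$, and $\int_0^1\psi(t,a)\,dt=\ln a$. For $i\in J$, the derivative is thus bounded in absolute value by $\psi(t,e^D)-\psi(t,e^{-D})$, whose integral is $2D$. Each other coordinate is monotone and contributes at most $\delta_i$. □

## 3. The trajectory with adaptive centering

### 3.1. The derivation of the trajectory

The following assumption is in force throughout this section.

**Assumption 3.1.** A point $x_0\in\Omega$ is given, and $f$ is not constant on $\Omega$.

Put $m(x)=M(x_0,x)$. This function is affine and positive on $\Omega$, and $m(x_0)=1$. In the present notation, (2) reads

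$$\dot x=-H(x)^{-1}\big(c+\mu g(x)\big),\qquad x(0)=x_0. \tag{6}$$

As in [12, 18], its solutions minimize a family of barrier functions.

**Lemma 3.2.** *Let $x(t)$ solve (6) with a piecewise continuous $\mu(t)\ge0$. Put*

$$\theta(t)=\exp\Big(-\int_0^t\mu\Big),\qquad \sigma(t)=\int_0^t\frac1\theta,\qquad \tau=\theta\sigma .$$

*Then*

$$g(x)=\theta g(x_0)-\tau c, \tag{7}$$

*so $x(t)$ minimizes $\phi_{\theta,\sigma}=F+\theta(\nu m+\sigma f)$. For every $z\in\overline\Omega$,*

$$M(x,z)+\theta m(x)+\frac\tau\nu\big(f(x)-f(z)\big)=1+\theta m(z). \tag{8}$$

**Proof:** By (6), $\frac{d}{dt}(g(x)/\theta)=-c/\theta$. This gives (7), which says that $\nabla\phi_{\theta,\sigma}(x)=0$. Applying both sides of (7) to $x-z$ gives (8). □

Identity (8) shows when to center. If $\theta m(x)>2$, then every feasible $z$ with $f(z)\le f(x)$ has $\theta m(z)>1$. If we center only in this situation, then $\int\mu$ cannot exceed $\ln^+m(z)$ before the value $f(z)$ is reached. We therefore choose

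$$\mu=\frac{\|c\|_x^*}{2\sqrt\nu}\Big(1-\frac2{\theta m(x)}\Big)^+,\qquad\dot\theta=-\mu\theta,\quad\theta(0)=1. \tag{9}$$

For problem (1) this is (4). The analysis uses the parameter $s$ given by $ds=\|c\|_x^*\,dt$, and only the following features of (9).

**Definition 3.3.** A curve $(x(s),\theta(s))$, $s\ge0$, starting at $(x_0,1)$ is *admissible* if

$$x'=-H(x)^{-1}\Big(\frac c{\|c\|_x^*}+\kappa g(x)\Big),\qquad\theta'=-\kappa\theta,$$

where $\kappa$ is piecewise continuous and, with $\xi=\theta m(x)$,

$$0\le\kappa\le\frac1{2\sqrt\nu},\qquad \kappa=0\ \text{ if }\xi\le2,\qquad \kappa\ge\frac1{4\sqrt\nu}\ \text{ if }\xi\ge4 .$$

Lemma 3.2 applies to such a curve, with $\mu=\kappa\|c\|_x^*$. Since $\kappa\|g\|_x^*\le1/2$, we have

$$\|x'\|_x\le\frac32,\qquad -f'\ge\frac12\|c\|_x^*,\qquad \sigma'=\frac1{\theta\|c\|_x^*}. \tag{10}$$

**Lemma 3.4.** *The system (6), (9) has a unique maximal solution. In the parameter $s$, it is defined on $[0,\infty)$ and is admissible. If $f$ is bounded below on $\Omega$, it is also defined for all $t\ge0$.*

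**Proof:** Here $\kappa=(1-2/\xi)^+/(2\sqrt\nu)$, which has the required properties. The right-hand side is locally Lipschitz on $\Omega\times(0,\infty)$. We have $d(x_0,x(s))\le3s/2$ and $e^{-s/2}\le\theta\le1$, so Lemma 2.1 excludes escape at a finite $s$.

By (10) and the Cauchy–Schwarz inequality, $s^2\le2t\,(f(x_0)-f(x))$. This gives the last assertion. □

### 3.2. Length analysis

The next proposition is the main estimate. The use of the Cauchy–Schwarz inequality in its last step follows the idea of [14]; see also [8]. The additional ingredients are the bound on the total centering and a truncated potential.

**Proposition 2.** *Consider an admissible curve. Let $w\in\Omega$, $\Delta=f(x_0)-f(w)>0$ and $\varepsilon\in(0,1)$. Let $r$ and $\Lambda>0$ satisfy*

$$r\ge\ln^+m(w),\qquad \Lambda\ge\big(F(w)-F(x_0)\big)^++\nu r,$$

*and put $T=2r+\ln(2/\varepsilon)$. If $f(x(S))\ge f(w)+\varepsilon\Delta$, then $S\le10\sqrt{\Lambda T}$.*

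**Proof:** Since $f$ decreases, $f(x)>f(w)$ on $[0,S]$. There (8) gives

$$M(x,w)+\xi\le1+\theta e^r. \tag{11}$$

Split $[0,S]$ into $G=\{\xi<4\}$ and $J=\{\xi\ge4\}$, and put $\zeta=\tau\|c\|_x^*$.

*Step 1: the total centering.* If $\kappa>0$, then $\xi>2$, and (11) gives $\theta>e^{-r}$. Thus $\theta$ never falls below $e^{-r}$ on $[0,S]$. Consequently

$$\int_0^S\kappa\,ds\le r,\qquad |J|\le4\sqrt\nu\,r. \tag{12}$$

*Step 2: the truncated potential.* The function $V=F(x)+\nu\min(\xi,4)$ is absolutely continuous. Almost everywhere on $G$, (7) and (10) give

$$V'=-\tau f'-\nu\kappa\xi\ge\zeta/2-4\nu\kappa .$$

Almost everywhere on $J$, we have $V'=F'\ge-\frac32\sqrt\nu\ge-6\nu\kappa$. Hence

$$\frac12\int_G\zeta\,ds\le V(S)-V(0)+6\nu r .$$

By (5), with $x$ and $\xi$ evaluated at $S$,

$$V(S)-V(0)\le F(w)-F(x_0)+\nu\big[\ln M(x,w)+\min(\xi,4)-1\big].$$

We estimate the bracket by (11). If $r\le1$, it is at most $M(x,w)+\xi-2\le e^r-1\le2r$. If $r>1$, it is at most $\ln(1+e^r)+3\le5r$. In both cases

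$$\int_G\zeta\,ds\le22\Lambda . \tag{13}$$

*Step 3: the final value of $\sigma$.* Use (5) and the inequality $\xi-\ln\xi\ge1$. At $s=S$ they give

$$F(x)+\nu\xi\ge F(x_0)+\nu\big(\xi-\ln m(x)\big)\ge F(x_0)+\nu(1+\ln\theta)\ge F(x_0)+\nu(1-r).$$

Since $\phi_{\theta,\sigma}(x)\le\phi_{\theta,\sigma}(w)$ and $e^r-1\le re^r$, it follows that

$$\tau\varepsilon\Delta\le F(w)-F(x_0)+\nu(e^r-1+r)\le2e^r\Lambda .$$

Dividing by $\theta\ge e^{-r}$, we obtain $\sigma(S)\le e^T\Lambda/\Delta$.

*Step 4: summation.* Let $s_1$ be the largest $s\le S$ with $\sigma(s)\le\Lambda/\Delta$. By (10),

$$s_1^2\le\int_0^{s_1}\frac{ds}{\|c\|_x^*}\int_0^{s_1}\|c\|_x^*\,ds\le\sigma(s_1)\cdot2\Delta\le2\Lambda .$$

Also $\sigma'/\sigma=1/\zeta$, so Step 3 gives $\int_{s_1}^Sds/\zeta\le T$. With (13), the Cauchy–Schwarz inequality yields $|G\cap[s_1,S]|\le\sqrt{22\Lambda T}$. Therefore

$$S\le\sqrt{2\Lambda}+4\sqrt\nu\,r+\sqrt{22\Lambda T}.$$

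Since $T\ge\ln2$ and $\nu r^2\le\Lambda T/2$, the right side is at most $(1.7+2.9+4.7)\sqrt{\Lambda T}$. □

**Theorem 3.5.** *Let $z\in\Omega$ satisfy $f(z)<f(x_0)$, and put*

$$d=d(x_0,z),\qquad\rho=\ln^+m(z),\qquad \Gamma=\sqrt{d\,(\sqrt\nu\,d+\nu\rho)} .$$

*Every admissible curve, in particular the solution of (6), (9), reaches the value $f(z)$ at a parameter $s\le42\Gamma$. Its length $L$ up to that point satisfies*

$$L\le63\,\Gamma\le90\sqrt{\lambda\nu}\;d,\qquad\text{where }\ \lambda=\max(\rho/d,\ \nu^{-1/2})\le1 . \tag{14}$$

**Proof:** Lemma 2.1 gives $\rho\le d$, so $\lambda\le1$. Also $\Gamma\le\sqrt{2\lambda\nu}\,d$. By (10), it remains to show that $f(x(S))\ge f(z)$ implies $S\le42\Gamma$.

*Case 1: $d\le1/4$.* By Lemma 2.1, $\|c\|_{x(s)}^*\ge e^{-3s/2}\|c\|_{x_0}^*$ and $\|z-x_0\|_{x_0}\le e^d-1$. Hence

$$\tfrac13(1-e^{-3S/2})\|c\|_{x_0}^*\le f(x_0)-f(x(S))\le(e^d-1)\|c\|_{x_0}^* .$$

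Thus $3S/2\le-\ln(4-3e^d)$. The right side is convex in $d$, vanishes at $0$, and is less than $2$ at $1/4$. So $3S/2\le8d\le8\Gamma$.

*Case 2: $d>1/4$.* Put $\eta=e^{-d}/2$ and $w=z+\eta(z-x_0)$. By Lemma 2.1, $\|w-z\|_z\le(1-e^{-d})/2$. Hence $w\in\Omega$ and

$$d(z,w)\le\ln\frac2{1+e^{-d}}\le\frac d2 .$$

It follows that $F(w)-F(x_0)\le\frac32\sqrt\nu\,d$. Since $m$ is affine,

$$m(w)\le1+\tfrac32(e^\rho-1)\le e^{3\rho/2}.$$

Moreover $f(z)=f(w)+\varepsilon(f(x_0)-f(w))$ with $\varepsilon=1/(1+2e^d)$.

Apply Proposition 2 with $r=\frac32\rho$ and $\Lambda=\frac32(\sqrt\nu\,d+\nu\rho)$. Then $T\le4d+\ln6\le11.2\,d$, so $S\le10\sqrt{16.8}\,\Gamma\le42\Gamma$. □

Taking the infimum over $z$ gives the comparison with shortest curves.

**Corollary 1.** *Let $\inf_\Omega f<\gamma<f(x_0)$. The length of the solution of (6), (9) up to the value $\gamma$ is at most $90\sqrt\nu$ times the distance from $x_0$ to $\{z\in\Omega:f(z)\le\gamma\}$.*

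**Remark 1.** If $x_0$ is the analytic center, then $m\equiv1$ and $\mu\equiv0$. The trajectory is then the central path, and (14) has the order $\nu^{1/4}$ found in [14].

The freedom in Definition 3.3 also permits a discretization with one Newton step per iteration. Start with $x^0=x_0$, $\theta_0=1$ and $\sigma_0=0$. Put $\beta_k=1/(50\sqrt\nu)$ if $\theta_km(x^k)\ge3$, and $\beta_k=0$ otherwise. Then set

$$\theta_{k+1}=e^{-\beta_k}\theta_k,\qquad \sigma_{k+1}=\sigma_k+\frac1{20\,\theta_k\|c\|_{x^k}^*},\qquad x^{k+1}=x^k-H(x^k)^{-1}\nabla\phi_{\theta_{k+1},\sigma_{k+1}}(x^k).$$

**Corollary 2.** *The iterates lie in $\Omega$. For $z$ and $\Gamma$ as in Theorem 3.5, we have $f(x^k)\le f(z)$ whenever $k\ge1+1000\,\Gamma$.*

**Proof:** We show by induction that $\|\nabla\phi_{\theta_k,\sigma_k}(x^k)\|_{x^k}^*\le0.01$. For $k=0$ the gradient vanishes. For $u\in[0,1]$, put $\theta=e^{-u\beta_k}\theta_k$ and $\sigma=\sigma_k+u(\sigma_{k+1}-\sigma_k)$. Then

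$$\nabla\phi_{\theta,\sigma}(x^k)=\frac\theta{\theta_k}\nabla\phi_{\theta_k,\sigma_k}(x^k)+\Big(1-\frac\theta{\theta_k}\Big)g(x^k)+\theta(\sigma-\sigma_k)c$$

has dual norm at most $0.01+0.02+0.05$. Proposition 1(b), (d) gives $x^{k+1}\in\Omega$ and completes the induction. It also gives a minimizer $\bar x$ of $\phi_{\theta,\sigma}$ with $\|\bar x-x^k\|_{x^k}<0.1$.

By the implicit function theorem, these minimizers form a piecewise $C^1$ curve starting at $x_0$. Parametrize it by $ds=\theta\|c\|_{\bar x}^*\,d\sigma$. Differentiating $\nabla\phi_{\theta,\sigma}(\bar x)=0$ gives the equations of Definition 3.3, with $\kappa=\beta_k/(ds/du)$.

By Proposition 1(b) and the bound $\|\nabla m\|_x^*\le m(x)$, both ratios

$$\frac{\theta\|c\|_{\bar x}^*}{\theta_k\|c\|_{x^k}^*},\qquad\frac{\theta m(\bar x)}{\theta_km(x^k)}$$

lie in $[0.88,1.12]$. Thus $ds/du\in[0.044,0.056]$. If $\beta_k>0$, then $\xi>2$ and $\kappa\sqrt\nu\in[1/4,1/2]$. If $\beta_k=0$, then $\xi<4$. So the curve is admissible.

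Let $k\ge1$, and let $s_k\ge0.044k$ be the parameter belonging to $(\theta_k,\sigma_k)$. Then $\|\bar x(s_k)-x^k\|_{x^k}\le0.011$, so

$$f(x^k)\le f(\bar x(s_k))+0.011\|c\|_{x^k}^* .$$

On $[s_k-0.044,s_k]$, Lemma 2.1 gives $\|c\|_{\bar x}^*\ge0.9\|c\|_{x^k}^*$. By (10), $f$ drops there by at least $0.019\|c\|_{x^k}^*$. Hence $f(x^k)\le f(\bar x(0.044(k-1)))$, and Theorem 3.5 applies. □

For comparison, Lemma 2.1 shows that any sequence of steps of local norm at most $1/2$ needs at least $d/\ln2$ steps to get from $x_0$ to $z$.

### 3.3. Convergence and optimality

We now assume that $f$ attains its minimum $f^*$ on $\overline\Omega$. The gap then decays exponentially in the length.

**Theorem 3.6.** *Let $z^*$ be any optimal solution. After the solution of (6), (9) has covered length $L$,*

$$f(x)-f^*\le2\max(1,m(z^*))\;e^{-L/(22\sqrt\nu)}\,\big(f(x_0)-f^*\big).$$

**Proof:** Write $f(x)-f^*=2\varepsilon(f(x_0)-f^*)$, where $\varepsilon\in(0,1/2]$. Put $w=z^*+\varepsilon(x_0-z^*)\in\Omega$ and $r=\ln^+m(z^*)$. Then $m(w)\le e^r$. Since $e^{-F/\nu}$ is concave and positive, $F(w)-F(x_0)\le\nu\ln(1/\varepsilon)$. Also $f(x)\ge f(w)+\varepsilon(f(x_0)-f(w))$.

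Proposition 2 applies with $\Lambda=\nu(r+\ln(1/\varepsilon))$, and $T\le2\Lambda/\nu$. It gives $L\le15\sqrt{2\nu}\,(r+\ln(1/\varepsilon))$. Solving for $\varepsilon$ proves the claim. □

For linear programs the point itself converges. We identify its limit by the argument that Adler and Monteiro [1] used for affine scaling. Let $B$ be the set of indices that are positive in some optimal solution, and let $N$ be its complement.

**Theorem 3.7.** *Suppose that (1) satisfies Assumption 3.1 and has an optimal solution. Let $\mu$ be given by (3) or by (4). Then the solution of (2) exists for all $t\ge0$, and $\bar\theta=\exp(-\int_0^\infty\mu)>0$. Moreover, $x(t)$ converges to the unique minimizer $x^*$ of*

$$\sum_{i\in B}\big(\bar\theta\,x_i/x_{0,i}-\ln x_i\big) \tag{15}$$

*over the relative interior of the optimal face, and*

$$\lim_{t\to\infty}t\,\big(c^Tx(t)-f^*\big)=|N| .$$

**Proof:** Fix an optimal $z$ with $z_B>0$.

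For (4), existence follows from Lemma 3.4. By (8), $\mu>0$ implies $\theta m(z)>1$, so $\bar\theta\ge1/\max(1,m(z))$.

For (3), the right-hand side of (2) is locally Lipschitz on $\Omega$. The formula for $\mu$ gives

$$\dot f\le-\|P_{AX}Xc\|^2,\qquad\|\dot x\|\le2\|XP_{AX}Xc\|,\qquad\mu\le\tfrac12\sqrt n\,\|x\|_\infty|\dot f| . \tag{16}$$

There is a constant $C$, depending only on $A$ and $c$, such that $\|XP_{AX}Xc\|\le C\|P_{AX}Xc\|^2$ on $\Omega$; see [19] and [18, Theorem 3.9]. Hence $\|\dot x\|\le2C|\dot f|$, and $x(t)$ is bounded. By (16), $\int\mu$ is finite. Since $\|\dot x\|_x\le\|Xc\|+\mu\sqrt n$, the length is finite on bounded time intervals. Lemma 2.1 now gives existence for all $t$.

In both cases $\theta\to\bar\theta>0$, so $\tau/t\to1$. The three terms on the left of (8) are nonnegative, and their sum is bounded. Therefore $x(t)$ is bounded, $x_B(t)$ stays away from zero, and $f(x(t))\to f^*$. Every cluster point thus lies in the relative interior of the optimal face.

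Let $Ah=0$ and $h_N=0$. The points $z\pm\delta h$ are feasible for small $\delta$, so $c^Th=0$. Applying (7) to $h$ gives

$$\sum_{i\in B}h_i\big(\theta/x_{0,i}-1/x_i\big)=0 .$$

Every cluster point is therefore stationary on the face for the strictly convex function (15). This proves that $x(t)\to x^*$.

Finally, put $z=x^*$ in (8). Since $M(x(t),x^*)\to|B|/n$, we get $\tau(f(x)-f^*)\to n-|B|$. □

## 4. Worst-case examples

We analyze two families of linear programs, each depending on a parameter $R\to\infty$. Constants in $O(\cdot)$, and factors called bounded, may depend on everything except $R$.

A *combination curve* is a locally absolutely continuous curve in $\Omega$ that satisfies

$$\dot x=-XP_{AX}\big(a_1(t)Xc-a_2(t)\mathbf 1\big)$$

with locally integrable coefficients $a_1,a_2$. The coefficients may have either sign and may be chosen with full knowledge of the program and the target.

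The first example uses widely separated scales, as in [2], and repeated inequalities, as in [7]. Comparing central points with the largest feasible slacks is also a known device; see [3].

**Example 4.1.** Let $n\ge1296$ and $\lambda\in[n^{-1/2},1]$. Choose $k=2^h$ with $1/\lambda<k\le2/\lambda$, and put

$$W=\lfloor n/k\rfloor-8,\qquad\varepsilon=e^{-R}.$$

Then $k\ge2$ and $n/k\ge18$, so $W\ge n/(2k)$.

Bisect $[0,k]$ repeatedly until unit intervals are reached. An interval $I$ of depth $i\in\{0,\dots,h\}$ has length $|I|=k2^{-i}$. If $i<h$, its left and right halves are denoted by $I^-$ and $I^+$.

Take a variable $y_I$ for each of these $2k-1$ intervals, and further variables $v_1,\dots,v_k$. Minimize $y:=y_{[0,k]}$ subject to

$$\begin{aligned}
&0\le y_I,\qquad y_I\le1 &&\text{for all }I,\\
&y_{I^-}\le y_I+\varepsilon^{|I|/2},\qquad y_{I^+}\le\varepsilon^{-|I|/2}y_I&&\text{for }|I|\ge2,\\
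&v_j\le y_{[j-1,j]},\qquad v_j\le1-y&&\text{for all }j,\\
&0\le v_j\quad(W\text{ copies})&&\text{for all }j.
\end{aligned} \tag{17}$$

There are $kW+8k-4\le n$ inequalities. Add copies of $0\le1$ to obtain exactly $n$. In terms of the slack vector $x$, this is a problem of the form (1) with a bounded feasible set. The objective ranges over $[0,1]$, and interior points are exhibited in the proof below.

**Theorem 4.2.** *In Example 4.1 with $R$ sufficiently large, there are $x_0,z\in\Omega$ with $f(z)<f(x_0)$ and $\ln^+m(z)\le\lambda\,d(x_0,z)$ that have the following property. Every combination curve from $x_0$ that reaches the value $f(z)$ has length at least*

$$\frac{\sqrt{\lambda n}}{30}\,d(x_0,z).$$

**Proof:** Call $x\in\Omega$ *central* if $g(x)$ is a multiple of $c$. For each $\gamma\in(0,1)$ there is exactly one central point with $y=\gamma$, namely the minimizer of $F$ on that slice. If $x$ is central and $\tilde x$ is feasible with the same objective value, then $M(x,\tilde x)=1$. Hence

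$$\tilde x\le nx\quad\text{componentwise}. \tag{18}$$

Let $x_0$ be the central point with $y=1-\varepsilon$. Along a combination curve, $\frac{d}{dt}g=-a_1c-a_2g$. Modulo the span of $c$, this is a homogeneous linear equation with zero initial value. So every combination curve from $x_0$ consists of central points.

*Step 1: combination curves are long.* For $0\le j\le k$, let $p_j$ be the central point with $y=\varepsilon^j/2$. Fix $j$, and for $I=[a,a+|I|]$ put

$$Y_I=\varepsilon^{\min((j-a)^+,\,|I|)}.$$

Then $Y_{[0,k]}=\varepsilon^j$ and

$$Y_{I^-}=\max(Y_I,\varepsilon^{|I|/2}),\qquad Y_{I^+}=\min(1,\varepsilon^{-|I|/2}Y_I).$$

The point with $y_I=Y_I/2$ and $v_l=Y_{[l-1,l]}/2$ is therefore feasible. If $j<k$, it has $v_{j+1}=1/2$, and (18) gives $v_{j+1}(p_j)\ge1/(2n)$.

On the other hand, induction on the depth $i$ in (17) shows that $y_I\le(1+i)Y_I$ at $p_j$. If $j\ge1$, this gives $v_j(p_j)\le(h+1)\varepsilon$.

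The slack $v_j$ occurs $W$ times, so Lemma 2.2 gives $d(p_{j-1},p_j)\ge\sqrt W R-O(1)$. A combination curve from $x_0$ to the value $\varepsilon^k/2$ visits $p_0,\dots,p_k$ in this order. Its length is thus at least

$$k\sqrt W R-O(1)\ \ge\ \sqrt{nk/2}\,R-O(1). \tag{19}$$

*Step 2: a short route.* For $0\le i\le h+1$, define a point $q_i$ as follows. Put $v_j=\frac124^{-h-1}\varepsilon$ for all $j$. For $I$ of depth $l$, put

$$y_I=\tfrac124^{-l}\ \text{ if }l<i,\qquad y_I=\tfrac124^{-l}\varepsilon^{|I|}\ \text{ if }l\ge i .$$

At each $q_i$, every right side in (17) is positive, and every left side is nonnegative and at most half of its right side. So $q_i\in\Omega$, and each slack is within a factor $2$ of its right side. Let $z=q_0$, which has objective value $\varepsilon^k/2$.

From $q_{i+1}$ to $q_i$, only the $2^i$ variables of depth $i$ change. At most $3\cdot2^i$ slacks change by an unbounded factor, and their logarithms change by at most $k2^{-i}R+O(1)$. By Lemma 2.2,

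$$d(q_{h+1},z)\le\sum_{i=0}^h2\sqrt3\,2^{-i/2}kR+O(1)\le11.9\,kR+O(1).$$

It remains to join $x_0$ to $q_{h+1}$. On the slice $y=1-\varepsilon$, the slacks have the following upper bounds:

- $v_j$, $1-y$ and $1-y-v_j$ are at most $\varepsilon$;
- $\varepsilon^{-|I|/2}y_I-y_{I^+}$ is at most $\varepsilon^{-|I|/2}$;
- all other slacks are at most $2$.

Replace the value of $y$ in $q_{h+1}$ by $1-\varepsilon$. The resulting point is feasible and attains all these bounds up to bounded factors. By (18), so does $x_0$.

Hence $x_0$ and $q_{h+1}$ agree up to bounded factors, except in the $k+1$ slacks $1-y$ and $1-y-v_j$. These are of order $\varepsilon$ at $x_0$ and of order $1$ at $q_{h+1}$. Lemma 2.2 gives

$$d(x_0,q_{h+1})\le2\sqrt{k+1}\,R+O(1)\le2kR+O(1).$$

Thus $d(x_0,z)\le14kR$ for large $R$.

*Step 3: the ratios.* The slack $y$ alone shows that $d(x_0,z)\ge kR-O(1)$. Componentwise, $z\le O(1)\,q_{h+1}\le O(1)\,x_0/\varepsilon$, so $\ln^+m(z)\le R+O(1)$. Since $1/k<\lambda$, we get $\ln^+m(z)\le\lambda\,d(x_0,z)$ for large $R$.

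Finally, by (19) and $k\le2/\lambda$, the ratio of length to $d(x_0,z)$ is at least $\sqrt{\lambda n}/28-o(1)$. □

The second example shows that the coefficient (3) is too small to prevent the boundary behavior found by Megiddo and Shub [11].

**Example 4.3.** Let $n=2k\ge10$. Goldfarb [9] constructed a $k$-dimensional polytope with $2k$ facets and $2^k$ vertices whose image under a linear map $(\ell,f)$ to the plane also has $2^k$ vertices; see also [4].

Each vertex is then the unique minimizer of $a_1\ell+a_2f$ for all $(a_1,a_2)$ in an open cone. One of the four open quadrants meets at least $K=2^{k-2}$ of these cones. After changing the signs of $\ell$ and $f$ if necessary, we obtain distinct vertices $p_1,\dots,p_K$ and numbers $0<\omega_1<\dots<\omega_K$ such that $p_j$ uniquely minimizes $\ell+\omega_jf$. Comparing these minimality conditions gives $f(p_1)>\dots>f(p_K)$.

Write the minimization of $f$ over this polytope in the form (1), using its $n$ slacks. Fix $z\in\Omega$ with $f(z)<f(p_{K-1})$, and let $x_0$ minimize $F+e^R\ell$.

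**Theorem 4.4.** *In Example 4.3 with $R$ sufficiently large, the solution of (2), (3) has length at least*

$$\frac{2^{n/2}}{16\sqrt n}\,d(x_0,z)$$

*when it reaches the value $f(z)$.*

**Proof:** The polytope and the objective do not depend on $R$. By (16), $\theta$ is therefore bounded below by a positive constant independent of $R$.

The function $\sigma$ increases continuously from $0$ to infinity. When $\sigma=\omega_je^R$, (7) becomes $g(x)=-\theta e^R\nabla(\ell+\omega_jf)$. The inequality $M(x,p_j)\ge0$ then gives

$$(\ell+\omega_jf)(x)-(\ell+\omega_jf)(p_j)\le n/(\theta e^R).$$

Since $p_j$ is the unique minimizer of this linear function on a polytope, $\|x-p_j\|=O(e^{-R})$.

For large $R$, the visits near $p_1,\dots,p_{K-1}$ occur before the value $f(z)$ is reached, because $f$ decreases along the trajectory. Some slack vanishes at $p_j$ and is positive at $p_{j+1}$. By Lemma 2.2, the length is at least $(K-2)R-O(1)$.

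On the other hand,

$$\sum_i z_i/x_{0,i}=n+e^R\big(\ell(z)-\ell(x_0)\big)=O(e^R),$$

and the ratios $x_{0,i}/z_i$ are bounded. Lemma 2.2 gives $d(x_0,z)\le2\sqrt n\,R+O(1)$. The claim follows from $K-2\ge\frac34\,2^{n/2-2}$. □

## 5. Conclusion

With the centering coefficient (4), the ODE (2) reaches every lower objective value attained in the interior along a curve at most $90\sqrt n$ times longer than a shortest one, from any interior starting point. The finer bound (14) has the best worst-case order among curves that combine the affine scaling and centering directions. This lower bound does not address curves that use other directions.

When an optimal solution exists, the new trajectory and that of Sun and Liao both converge to a relative interior point of the optimal face, with gap asymptotic to $|N|/t$. The length and iteration bounds hold for all self-concordant barriers, while convergence of the point has been proved here for linear programs. We have not tried to optimize the numerical constants.
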